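# Truncation Makes the Bethe Hessian Robust: Nearly Linear Time Community Detection at the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Communities in a sparse stochastic block model can be found in nearly linear time all the way down to the Kesten–Stigum threshold. The same threshold can be reached when an adversary corrupts a constant fraction of the graph, but the known robust algorithms solve large semidefinite programs or recompute spectral subspaces many times. We show that speed and robustness are compatible. We first prove that minimizing the Bethe Hessian over positive semidefinite matrices with diagonal entries *at most* one reaches the exact threshold and tolerates a linear number of edge changes. We then give a power iteration with random deletion of large coordinates that achieves robust weak recovery with one pass over the input and $O(n\log^2 n)$ expected operations. This holds for any fixed number of communities, at every degree, and under both edge and vertex corruptions. For two symmetric communities, the same running time suffices to get arbitrarily close to the Bayes-optimal accuracy of the uncorrupted model.

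## 1 Introduction

A recurring question in high-dimensional learning is how much robustness costs, both in signal strength and in computation. Community detection in sparse graphs is a demanding test case. Its threshold is known exactly, and the fast algorithms that reach it count long paths, so a small dense subgraph can mislead them.

We work with the *stochastic block model*. Each of $n$ vertices receives an independent label $\sigma_i\in[q]$ with law $\pi$, and the edges of a graph $G$ are drawn independently with
$$
\mathbb P(ij\in G\mid\sigma)=P_{\sigma_i\sigma_j}/n. \tag{1}
$$
All vertices have expected degree $d+o(1)$. Let $\mu_2$ be the eigenvalue of $P\,\mathrm{diag}(\pi)$ with second largest modulus. The *Kesten–Stigum (KS) condition* is $\mu_2^2>d$. As predicted by Decelle et al. (2011), it allows efficient recovery of a partition correlated with the labels (Massoulié, 2014; Bordenave et al., 2018). The time needed is $O(n\log^2n)$ (Mossel et al., 2018), or even $O(n\log n)$ (Abbe and Sandon, 2018). For two symmetric communities the condition is also necessary (Mossel et al., 2015).

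If an adversary edits a constant fraction of the graph, the available methods split in two. The standard semidefinite program (SDP) is simple and robust, but it is known to approach the threshold only as $d\to\infty$ (Montanari and Sen, 2016), and it is predicted to miss it at finite degree (Javanmard et al., 2016). Robust algorithms that do reach the threshold use higher-order relaxations (Ding et al., 2021, 2023) or a long sequence of eigenspace computations (Mohanty et al., 2024). This leaves two questions:

1. *Can an SDP as simple as the one for Max-Cut reach the exact KS threshold?*
2. *Is robust recovery at this threshold possible in nearly linear time, and with what accuracy?*

### 1.1 Our contributions

We answer both questions using the Bethe Hessian of Saade et al. (2014). Its bottom eigenvector is fragile, because a unit vector can put all its mass on a few corrupted vertices. We therefore truncate the mass that any one vertex can carry.

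- In Section 3, we minimize the Bethe Hessian over $\{X\succeq0,\ X_{ii}\le1\}$. Every near-optimal solution is correlated with the communities whenever $\mu_2^2>d$, even after $\varepsilon n$ edge changes.
- In Section 4, we achieve weak recovery under the same condition with one pass over the input and $O(n\log^2n)$ expected operations. The adversary may also rewire $\varepsilon n$ vertices completely.
- In Section 5, we show that for two symmetric communities the same running time gives accuracy within any fixed $\delta>0$ of the Bayes optimum, for $\varepsilon$ small enough.

To our knowledge, this is the first nearly linear time algorithm that tolerates a constant fraction of corruptions at the KS threshold, even for two communities and edge corruptions only.

### 1.2 Related work

**Robust community detection.** Basic SDPs succeed at a large constant multiple of the threshold (Guédon and Vershynin, 2016) and tolerate outliers there (Makarychev et al., 2016). Moitra et al. (2016) show that monotone changes move the threshold, which is a barrier for relaxations whose guarantees survive such changes. Our objective depends on the degrees and has no such monotonicity. Spectral methods based on graph powers or distances reach the threshold with a sublinear number of edits (Abbe et al., 2020; Stephan and Massoulié, 2019).

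For linearly many edits, Banks et al. (2021) solve the testing problem and Ding et al. (2021) solve two-community recovery. Ding et al. (2023) extend the latter to vertex corruptions, a model studied by Liu and Moitra (2022). The closest work is Mohanty et al. (2024), which treats general block models under edge corruptions in polynomial time. It multiplies the Bethe Hessian on both sides by non-backtracking walk matrices and deletes coordinates at random according to spectral projectors. The recent preprint of Hopkins et al. (2026) on optimal robust detection also uses this product. In view of it, our claim in Section 5 concerns the running time, not the existence of a polynomial time algorithm with that accuracy.

**The Bethe Hessian.** Its negative eigenvalues were counted by Mohanty et al. (2024), Stephan and Zhu (2025) and Dong and McKenzie (2026a). Dong and McKenzie (2026b) prove weak recovery from its eigenvectors on uncorrupted graphs throughout the KS regime. Our Proposition 2 is a quadratic-form version of these facts, and we prove it in the form that we need. Fan and Montanari (2017) use a related matrix as a dual certificate for the standard SDP. Zhang (2016) proposes a heuristic that penalizes localized eigenvectors.

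**Fast filtering.** Random projections of matrix iterates are a standard tool in fast SDP solvers (Arora and Kale, 2016) and robust estimation (Dong et al., 2019). We combine them with random deletion in the spirit of Mohanty et al. (2024), but perform all deletions during a single power iteration of logarithmic length.

## 2 Problem setup

**Notation.** For a graph $\Gamma$ on $[n]$, let $A_\Gamma$ and $D_\Gamma$ be its adjacency and degree matrices. We write $\mathrm{dist}(\Gamma,G)$ for the number of edges in exactly one of the two graphs. The map $\mathrm{clip}_R$ projects each coordinate onto $[-R,R]$. Constants $c,C>0$ depend only on the model unless indicated otherwise, and "w.h.p." means with probability $1-o(1)$. Running times count arithmetic operations and draws of uniform or Gaussian variables.

**Model.** The number $q$, the positive probability vector $\pi$ and the symmetric nonnegative matrix $P$ are fixed and known. The matrix $Q=P\,\mathrm{diag}(\pi)$ has all row sums equal to $d>1$, and some power of $Q$ has positive entries. Its eigenvalues are $d=\mu_1>|\mu_2|\ge\dots\ge|\mu_q|$, with eigenvectors $\psi_1\equiv1,\psi_2,\dots,\psi_q$ orthonormal in $L^2(\pi)$. We define $\phi_k\in\mathbb R^n$ by $\phi_k(i)=\psi_k(\sigma_i)$. Throughout, $\mu_2^2>d$ and $s=\mathrm{sign}(\mu_2)$.

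**Weak recovery.** Let $V_a=\{i:\sigma_i=a\}$. A set $\hat S$ achieves weak recovery with advantage $c$ if
$$
\max_{a,b}\left|\frac{|\hat S\cap V_a|}{|V_a|}-\frac{|\hat S\cap V_b|}{|V_b|}\right|\ge c .
$$
For $X\succeq0$ we use the correlation
$$
\mathrm{corr}(X)=\frac1{n^2}\sum_{k\ge2}\phi_k^\top X\phi_k=\frac1{n^2}\sum_{i,j}X_{ij}\left(\frac{\mathbb 1\{\sigma_i=\sigma_j\}}{\pi_{\sigma_i}}-1\right).
$$

**Corruptions.** An *$\varepsilon$-corruption* $G'$ of $G$ is obtained by choosing at most $\varepsilon n$ vertices, changing arbitrarily all pairs that touch them, and inserting or deleting at most $\varepsilon n$ further edges. The adversary knows $(G,\sigma)$ but not the algorithm's random choices.

**Pruning.** Scan the edges of $G'$ in any order, and keep an edge if both endpoints have fewer than $\Delta=\lceil\varepsilon^{-1/2}\rceil$ edges kept so far. This projection is also used in private graph analysis (Day et al., 2016). By Lemma 1 in Appendix A, the resulting graph $\Gamma$ satisfies $\mathrm{dist}(\Gamma,G)\le C\sqrt\varepsilon\,n$. It therefore suffices to handle edge changes.

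## 3 A basic semidefinite program at the threshold

Define the Bethe Hessian, with a penalty on the all-ones direction, by
$$
H(\Gamma)=\frac{(d-1)I+D_\Gamma}{\sqrt d}-sA_\Gamma+\frac dn\mathbf 1\mathbf 1^\top. \tag{2}
$$

### 3.1 The bottom eigenvector fails after a few edits

We first record the familiar obstruction to the spectral method.

**Proposition 1.** *Let $K\to\infty$ with $K=o(\sqrt n)$. W.h.p. one can add $K^2$ edges to $G$ so that every unit bottom eigenvector $u$ of the resulting $H(\Gamma)$ has $\mathrm{corr}(nuu^\top)=o(1)$.*

*Proof.* Place a complete bipartite graph with sides of size $K$ on isolated vertices. The vector equal to $1$ on one side and $s$ on the other shows that the bottom eigenvalue $-\lambda$ satisfies $\lambda\ge(1-d^{-1/2})K-C$. Hence $\langle u,\phi_k\rangle^2\le\|H(\Gamma)\phi_k\|^2/\lambda^2\le C(n+K^3)/K^2=o(n)$. ∎

### 3.2 Truncation tolerates linearly many edits

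The bottom eigenvector minimizes $\langle H(\Gamma),X\rangle$ under a bound on the trace of $X$. We bound each diagonal entry instead:
$$
\text{minimize }\langle H(\Gamma),X\rangle\quad\text{over}\quad\mathcal K=\{X\succeq0:\ X_{ii}\le1\text{ for all }i\}. \tag{3}
$$

**Theorem 1.** *There are $c,\varepsilon>0$ such that w.h.p. the following holds for every $\Gamma$ with $\mathrm{dist}(\Gamma,G)\le\varepsilon n$. Every $X\in\mathcal K$ whose value in (3) is within $\varepsilon n$ of the minimum satisfies $\mathrm{corr}(X)\ge c$.*

The inequality in (3) matters. With $X_{ii}=1$ the degree term would be constant, and we would be back to the standard relaxation.

*Proof sketch.* On $\mathcal K$, one edge changes the objective by at most $4$. The theorem then follows from two facts about the clean graph: negative values require correlation, and a bounded vector attains a negative value of order $n$.

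**Proposition 2.** *There are $c_0,\rho\in(0,1)$ such that w.h.p.:*

*(a) $H(G)\succeq-\frac dn\sum_{k\ge2}\phi_k\phi_k^\top-o(1)I$;*

*(b) for every $S\subseteq[n]$ with $|S|\le\rho n$, some $v\in[-1,1]^n$ vanishes on $S$ and has $v^\top H(G)v\le-c_0n$.*

For both parts, we construct local vectors $f_k$ that a slightly shifted Bethe Hessian maps close to negative multiples of $\phi_k$. The non-backtracking spectrum shows that these vectors account for all negative directions, which gives (a). Clipping $f_2$ gives (b). Appendix A contains the proofs.

## 4 Robust recovery in nearly linear time

By Proposition 2(a), any $y\in[-1,1]^n$ with $y^\top H(\Gamma)y\le-cn$ is informative, provided $\Gamma$ is close enough to $G$. This condition can be checked in linear time, so it suffices to find such a vector with constant probability.

Let $\Gamma$ have maximum degree at most $\Delta$, and set
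$$
\gamma=\frac{c_0}4,\qquad \Lambda=2d(1+\Delta)+\gamma,\qquad h=\frac{\gamma}{\Lambda^2},\qquad B=I-h\big(H(\Gamma)+\gamma I\big).
$$
Let $T=O(\log n)$ be the least integer with $(1+2h\gamma)^{2T}\ge12n^2$. The constants $R,c_1$ below are fixed in Appendix B and do not depend on $\Delta$.

**Truncated power iteration.**

1. Set $S_0=\emptyset$ and $Y_0=n^{-1/2}I$.
2. For $t=1,\dots,T$:
   - Draw fresh $g_1,\dots,g_6\sim\mathcal N(0,I_n)$ and compute $\zeta_l=BY_{t-1}g_l$.
   - Form $S_t$ by adding each vertex $i$ to $S_{t-1}$ with probability $1-\exp\big(-\frac16\sum_l\zeta_l(i)^2\big)$.
   - Set $Y_t=\Pi_tBY_{t-1}$, where $\Pi_t$ zeroes the coordinates in $S_t$.
3. Draw fresh $g'_t\sim\mathcal N(0,I_n)$. Set $z=\sum_{t=0}^{T-1}Y_tg_t'$ and $y=\mathrm{clip}_R(z)/R$.
4. Return $y$ if $y^\top H(\Gamma)y\le-2c_1n$. Otherwise restart.

The matrices $Y_t$ are never formed. We store the deletion time of each vertex, and applying $Y_t$ to a vector then costs $O(tn)$ operations.

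**Theorem 2.** *There are $c,\varepsilon>0$ such that w.h.p. the following holds for every $\varepsilon$-corruption $G'$. Prune $G'$, run the truncated power iteration, and put each vertex $i$ in $\hat S$ independently with probability $(1+y_i)/2$. This takes $O(|E(G')|+n\log^2n)$ operations in expectation, and $\hat S$ achieves weak recovery with advantage $c$ with probability $1-o(1)$.*

The procedure reads its input once and stores $O(n)$ numbers. The exponent of the logarithm does not depend on the model or on the distance to the threshold.

*Proof sketch.* Let $W=\sum_{t<T}Y_tY_t^\top$. A supermartingale shows that the deletion rule keeps $\mathbb EW_{ii}^2$ bounded, so $W$ is nearly feasible for (3) up to a constant factor.

Next, many vertices must be deleted. Otherwise, Proposition 2(b) gives an expanding vector supported on the survivors. We propagate it *backward* in time. The coordinate subspaces then increase, so its Rayleigh quotient never drops and $\|Y_T\|$ becomes too large. Many deletions in turn force $\mathbb E\,\mathrm{tr}\,W\ge cn$.

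Finally, the iteration starts with total mass one, and deletions only remove mass. The mass in $W$ must therefore have been produced by $B$, which gives $\mathbb E\langle H(\Gamma),W\rangle\le-cn$. Gaussian rounding with clipping, as in Charikar and Wirth (2004), turns this into a bounded vector. Appendix B contains the proof.

## 5 Optimal accuracy for two communities

Now let the labels be uniform in $\{\pm1\}$, and let $P_{ab}=d+\mu ab$ with $\sqrt d<|\mu|<d$. The accuracy of $\hat\sigma\in\{\pm1\}^n$ is $\frac12+|\langle\hat\sigma,\sigma\rangle|/(2n)$.

Consider a Poisson($d$) Galton–Watson tree with a uniform root label $\sigma_o$, in which each child's label has correlation $\theta=\mu/d$ with its parent's. Observe the tree and the labels at depth $\ell$, each flipped independently with probability $(1-\nu)/2$. Define
$$
\Phi_\ell(\nu)=\mathbb E\big|\mathbb E[\sigma_o\mid\text{observations}]\big|,\qquad p^\star=\tfrac12+\tfrac12\lim_{\ell\to\infty}\Phi_\ell(1).
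$$
Even without corruptions, no estimator has expected accuracy above $p^\star+o(1)$ (Mossel et al., 2016).

**Theorem 3.** *For every $\delta>0$ there are $\varepsilon>0$ and an algorithm that, given any $\varepsilon$-corruption $G'$, has accuracy at least $p^\star-\delta$ w.h.p. Conditionally on an event of probability $1-o(1)$, its expected running time is $O(|E(G')|+n\log^2n)$.*

*Proof sketch.* We hold out some edges and use them to initialize belief propagation. The difficulty is that the adversary has seen these edges, so the output of Theorem 2 may depend on them. We remove this dependence with a constant number of additional power steps, which bring the output close to an eigenvector defined by the *clean* remaining graph. Belief propagation is then run to constant depth, so small errors in its input affect few vertices. Appendix C contains the proof.

## 6 Concluding remarks

Bounding the mass on each vertex makes the Bethe Hessian insensitive to a constant fraction of corruptions without moving its threshold. The bound can be imposed through the diagonal of an SDP, or much more cheaply by deleting coordinates during a power iteration.

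Several questions remain. Our constants are not optimized, and the largest tolerable corruption rate near the threshold is unknown. The best non-robust running time is $O(n\log n)$, and our extra logarithm comes from drawing fresh vectors in every round. Finally, our analysis assumes a fixed model with equal expected degrees. Growing or heterogeneous degrees would require additional arguments.

## A Proof of Theorem 1

### A.1 Preliminary results

Entries of $X\in\mathcal K$ lie in $[-1,1]$, and one edge changes four entries of $H$, each by at most $1$. Hence
$$
|\langle H(\Gamma)-H(G),X\rangle|\le4\,\mathrm{dist}(\Gamma,G)\qquad(X\in\mathcal K). \tag{4}
$$
Let $\|y\|_\Gamma^2=\sum_i(1+\deg_\Gamma i)\,y_i^2$. Since $\pm A_\Gamma\preceq D_\Gamma$, we have $-D_\Gamma\preceq H(\Gamma)\preceq2d(I+D_\Gamma)$. Therefore
$$
|y^\top H(\Gamma)y-y'^\top H(\Gamma)y'|\le2d\,\|y-y'\|_\Gamma\,\|y+y'\|_\Gamma. \tag{5}
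$$

Let $\mathcal T$ be the branching process whose root has type distributed as $\pi$, and in which a vertex of type $a$ has Poisson($Q_{ab}$) children of type $b$. The labelled graph $(G,\sigma)$ converges locally in probability to $\mathcal T$ (van der Hofstad, 2024, Chapter 3). The number of walks of bounded length from a vertex has all moments bounded uniformly in $n$. So if $F(i)$ depends on a labelled ball of fixed radius around $i$, and is bounded by a polynomial in this number, then
$$
\frac1n\sum_iF(i)\to\mathbb E_{\mathcal T}F(\text{root})\quad\text{in probability}. \tag{6}
$$
In particular, w.h.p. $\sum_i(1+\deg_Gi)^2\le Cn$. We work on this event.

**Lemma 1.** *For $\varepsilon\le1$, pruning any $\varepsilon$-corruption gives $\mathrm{dist}(\Gamma,G)\le C\sqrt\varepsilon\,n$.*

*Proof.* At most $\varepsilon n\Delta+\varepsilon n\le2\varepsilon\Delta n$ kept edges lie outside $G$. Call a vertex *spoiled* if it was chosen by the adversary, has $G$-degree above $\Delta/2$, or meets at least $\Delta/2$ kept edges outside $G$. At most $8\varepsilon n$ vertices are of the third kind.

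An edge of $G\cap G'$ with no spoiled endpoint is kept. The number of edges of $G$ missing from $\Gamma$ is therefore at most
$$
\varepsilon n+9\varepsilon n\cdot\frac\Delta2+\sum_{i:\deg_Gi>\Delta/2}\deg_Gi .
$$
The last sum is at most $Cn/\Delta$. Thus $\mathrm{dist}(\Gamma,G)\le(8\varepsilon\Delta+C/\Delta)n$. ∎

### A.2 Counting negative eigenvalues

Write $A=A_G$ and $D=D_G$, and define
$$
H_x=xI-sA+\frac{D-I}{x},\qquad\text{so that}\qquad H(G)=H_{\sqrt d}+\frac dn\mathbf 1\mathbf 1^\top.
$$
Let $J=\{k:s\mu_k>\sqrt d\}$, which contains $2$. From now on $x$ is fixed with $\sqrt d<x<\min_{k\in J}s\mu_k$. The next argument follows Mohanty et al. (2024) and Stephan and Zhu (2025).

**Lemma 2.** *W.h.p. $H_x$ has at most $|J|$ negative eigenvalues.*

*Proof.* Let $N$ be the non-backtracking matrix of $G$. We use Theorem 4 of Bordenave et al. (2018): w.h.p., $N$ has one eigenvalue $\mu_k+o(1)$ for each $k$ with $\mu_k^2>d$, and all its other eigenvalues have modulus at most $\sqrt d+o(1)$.

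The Ihara–Bass formula (Bass, 1992) gives
$$
\det(syI-N)=(y^2-1)^{|E(G)|-n}\det(yH_y).
$$
Hence $y\mapsto\det H_y$ has at most $|J|$ zeros in $[x,\infty)$, counted with multiplicity.

The ordered eigenvalues of $H_y$ are locally Lipschitz in $y$ and positive for large $y$. Each one that is negative at $x$ therefore vanishes at some $y>x$. If $m$ of them vanish at the same point, the determinant has a zero of order at least $m$ there. ∎

### A.3 Approximate preimages of the community vectors

Fix $k\in J$ and an integer $L\ge2$, and put $\tau=s/x$. Let $A^{(j)}$ count non-backtracking walks of length $j$, and set
$$
a_j=A^{(j)}\phi_k,\qquad w_0=a_0,\qquad w_j=a_j-\mu_ka_{j-1},\qquad f_k=\sum_{j=0}^L\tau^jw_j .
$$
Define $\lambda_k=(x-1/x)(s\mu_k/x-1)$, and note that $0<\lambda_k\le d$.

**Lemma 3.** *We have $H_xf_k=-\lambda_k\phi_k+r_k$, where w.h.p.*
$$
\|r_k\|^2\le C_x(d/x^2)^Ln,\qquad\|f_k\|^2\le C_xn,\qquad\langle f_k,\phi_l\rangle=(\mathbb 1\{k=l\}+o(1))\,n\quad(l\in[q]),
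$$
$$
f_k^\top(D-I)f_k\le d\|f_k\|^2+Cn. \tag{7}
$$
*Here $C_x$ does not depend on $L$, and $C$ depends on neither $x$ nor $L$.*

*Proof.* The walk counts satisfy $Aa_0=a_1$, $Aa_1=a_2+Da_0$, and $Aa_j=a_{j+1}+(D-I)a_{j-1}$ for $j\ge2$. Since $H_x/x=I-\tau A+\tau^2(D-I)$, telescoping gives, for $m\ge1$,
$$
\frac{H_x}x\sum_{j=0}^m\tau^ja_j=(1-\tau^2)\phi_k-\tau^{m+1}a_{m+1}+\tau^{m+2}(D-I)a_m .
$$
Subtract $\tau\mu_k$ times this identity for $m=L-1$ from the identity for $m=L$. This yields $H_xf_k=-\lambda_k\phi_k+r_k$ with
$$
r_k=x\big(-\tau^{L+1}w_{L+1}+\tau^{L+2}(D-I)w_L\big).
$$

By (6), it suffices to prove the estimates in expectation at the root of $\mathcal T$. Let $Z_j$ be the size of generation $j$, and let $\mathcal F_j$ be generated by the labelled tree up to that generation. For $j\ge1$,
$$
w_j=\sum_{|v|=j-1}\Big(\sum_{u\text{ child of }v}\psi_k(\sigma_u)-\mu_k\psi_k(\sigma_v)\Big).
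$$
Given $\mathcal F_{j-1}$, the summands are independent and centered, with bounded variance. So the $w_j$ are martingale differences, and $\mathbb E[w_j^2\mid\mathcal F_{j-1}]\le CZ_{j-1}$.

Every vertex has Poisson($d$) children in total. Hence $\mathbb Ew_j^2\le Cd^j$, and
$$
\mathbb E(Z_1-1)^2w_L^2\le Cd^{L-2}\,\mathbb E(Z_1-1)^2Z_1\le Cd^L .
$$
As $\tau^2d<1$, the bounds on $r_k$ and $f_k$ follow. The martingale property also gives $\mathbb E f_k\psi_l(\sigma_{\rm root})=\mathbb 1\{k=l\}$.

For (7), write $f_k=w_0+\tau w_1+f'$. Given $\mathcal F_1$, the variable $f'$ is a sum of independent centered contributions, one from each child $u$ of the root. Thus $\mathbb E[f'^2\mid\mathcal F_1]=\sum_u\kappa(\sigma_u)$ for some function $\kappa$. Given the root type, the children's types are i.i.d. and independent of $Z_1$. Since $\mathbb EZ_1(Z_1-1)=d\,\mathbb EZ_1$, we get $\mathbb E(Z_1-1)f'^2=d\,\mathbb Ef'^2$. Consequently,
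$$
\mathbb E(Z_1-1)f_k^2=\mathbb E(Z_1-1)(w_0+\tau w_1)^2+d\,\mathbb Ef'^2\le C+d\,\mathbb Ef_k^2. \qquad∎
$$

### A.4 Concluding the argument

*Proof of Proposition 2.* We will use the identity
$$
H_{\sqrt d}-H_x=(x-\sqrt d)\Big(\frac{D-I}{x\sqrt d}-I\Big). \tag{8}
$$

*(a)* Let $F$ have columns $(f_k)_{k\in J}$, and put $\delta_L=(d/x^2)^{L/2}$. By Lemma 3,
$$
\tfrac1nF^\top H_xF=-\mathrm{diag}(\lambda_k)+O_x(\delta_L),
$$
which is negative definite for large $L$. If $F^\top H_xw=0$, then $w^\top H_xw\ge0$. Otherwise $H_x$ would be negative definite on a space of dimension $|J|+1$, contradicting Lemma 2.

Any $z$ can be written as $F(F^\top H_xF)^{-1}F^\top H_xz+w$ with such a $w$. Therefore
$$
z^\top H_xz\ \ge\ (F^\top H_xz)^\top(F^\top H_xF)^{-1}(F^\top H_xz)\ \ge\ -\sum_{k\in J}\frac{\lambda_k}n\langle\phi_k,z\rangle^2-C_x\delta_L\|z\|^2 .
$$
By (8), $H_{\sqrt d}\succeq H_x-2(x-\sqrt d)I$. If $1\in J$, the term $\frac dn\mathbf 1\mathbf 1^\top$ in $H(G)$ absorbs its contribution, because $\lambda_1\le d$. We obtain (a) with error $2(x-\sqrt d)+C_x\delta_L$. This is arbitrarily small if we first take $x$ close to $\sqrt d$ and then $L$ large.

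*(b)* Let $f=f_2$. Combining Lemma 3, (8) and $\langle f,\mathbf 1\rangle=o(n)$ gives
$$
\tfrac1nf^\top H(G)f\le-\lambda_2+C_x\delta_L+C(x-\sqrt d)+o(1).
$$
As $x\downarrow\sqrt d$, the number $\lambda_2$ tends to $(\sqrt d-1/\sqrt d)(|\mu_2|/\sqrt d-1)>0$. We can thus fix $x$ and $L$ so that $f^\top H(G)f\le-cn$ w.h.p.

By (6), $\|f\|_G^2\le Cn$ and
$$
\|f-\mathrm{clip}_Mf\|_G^2\le M^{-2}\sum_i(1+\deg_Gi)f_i^4\le Cn/M^2.
$$
For a large constant $M$, (5) then shows that $v=\mathrm{clip}_M(f)/M$ satisfies $v^\top H(G)v\le-2c_0n$ for some $c_0\in(0,1)$.

Finally, zeroing $v$ on a set of at most $\rho n$ vertices changes it by at most $C\sqrt\rho\,n$ in $\|\cdot\|_G^2$, by Cauchy–Schwarz. For small $\rho$, (5) bounds the change in the quadratic form by $c_0n$. ∎

By part (a), for all $X\in\mathcal K$,
$$
\langle H(G),X\rangle\ge-dn\,\mathrm{corr}(X)-o(n). \tag{9}
$$

*Proof of Theorem 1.* By Proposition 2(b) and (4), the minimum in (3) is at most $(-c_0+4\varepsilon)n$. By (4) again, a near-optimal $X$ has $\langle H(G),X\rangle\le(-c_0+9\varepsilon)n$. Take $\varepsilon=c_0/18$ and apply (9). ∎

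## B Proof of Theorem 2

The main step is the following statement.

**Proposition 3.** *There are $R\ge1$ and $c_1\in(0,\gamma]$, depending only on the model, such that for each fixed $\Delta$ the following holds w.h.p. For every $\Gamma$ with maximum degree at most $\Delta$ and $\mathrm{dist}(\Gamma,G)\le c_1n/4$, the truncated power iteration halts after $O_\Delta(n\log^2n)$ expected operations. Its output $y\in[-1,1]^n$ satisfies $y^\top H(G)y\le-c_1n$.*

Fix $G$ satisfying Proposition 2, fix $\Gamma$ with $\mathrm{dist}(\Gamma,G)\le\gamma n/4$, and write $H=H(\Gamma)$. Since $\|H+\gamma I\|\le\Lambda$ and $h\Lambda\le1/2$, we have $\frac12I\preceq B\preceq\frac32I$. Expectations below are over one trial of the algorithm, and $W=\sum_{t=0}^{T-1}Y_tY_t^\top$.

### B.1 Rows stay bounded

Let $m_t(i)=3+\sum_{u=1}^t\|e_i^\top Y_u\|^2$. Then $W_{ii}\le m_T(i)$.

**Lemma 4.** *For every $i$, $\mathbb E\,m_T(i)^2\le27$.*

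*Proof.* Condition on the first $t-1$ rounds, suppose $i\notin S_{t-1}$, and let $\kappa=\|e_i^\top BY_{t-1}\|^2$. The variables $\zeta_l(i)$ are independent $\mathcal N(0,\kappa)$, so $i$ survives round $t$ with probability $(1+\kappa/3)^{-3}$. If it survives, then
$$
m_t(i)=m_{t-1}(i)+\kappa\le m_{t-1}(i)(1+\kappa/3).
$$
Hence $m_t(i)^3\,\mathbb 1\{i\notin S_t\}$ is a nonnegative supermartingale started at $27$. Its maximum equals $m_T(i)^3$, because $m_t(i)$ stops growing upon deletion. The maximal inequality gives $\mathbb P(m_T(i)\ge u)\le27/u^3$. Therefore $\mathbb E\,m_T(i)^2\le9+\int_3^\infty54u^{-2}\,du=27$. ∎

### B.2 Many vertices are deleted

**Lemma 5.** *We have $\mathbb E\,\mathrm{tr}\,W\ge2\rho n/9$.*

*Proof.* Consider an outcome with $|S_T|\le\rho n$. Proposition 2(b) and (4) give a vector $v$ that vanishes on $S_T$ and satisfies $v^\top Hv\le-3\gamma n\le-3\gamma\|v\|^2$. Its Rayleigh quotient for $B$ is at least $1+2h\gamma$.

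Set $v_T=v$ and $v_{t-1}=\Pi_{t-1}Bv_t$, with $\Pi_0=I$. Since $S_{t-1}\subseteq S_t$, we have $\Pi_{t-1}v_t=v_t$. Thus $v_{t-1}=Mv_t$, where $M=\Pi_{t-1}B\Pi_{t-1}\succeq0$, and $M$ and $B$ have the same quadratic form on both $v_t$ and $v_{t-1}$. By log-convexity of the moments $v_t^\top M^jv_t$,
$$
\frac{v_t^\top M^3v_t}{v_t^\top M^2v_t}\ge\frac{v_t^\top Mv_t}{\|v_t\|^2}\qquad\text{and}\qquad\frac{\|Mv_t\|}{\|v_t\|}\ge\frac{v_t^\top Mv_t}{\|v_t\|^2}.
$$
By induction, every $v_t$ has Rayleigh quotient at least $1+2h\gamma$, and $\|v_0\|\ge(1+2h\gamma)^T\|v\|$. Since $Y_T^\top v=n^{-1/2}v_0$, our choice of $T$ gives $\|Y_T\|_F^2\ge12n$.

On the other hand, Lemma 4 gives $\mathbb E\|Y_T\|_F^2\le\sum_i\mathbb E\,m_T(i)\le6n$. By Markov's inequality, $\mathbb P(|S_T|\le\rho n)\le1/2$, so $\mathbb E|S_T|\ge\rho n/2$.

In the notation of Lemma 4, a vertex is deleted in round $t$ with conditional probability $1-(1+\kappa/3)^{-3}\le\kappa$. Hence
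$$
\frac{\rho n}2\le\mathbb E|S_T|\le\sum_{t=1}^T\mathbb E\|BY_{t-1}\|_F^2\le\frac94\,\mathbb E\,\mathrm{tr}\,W. \qquad∎
$$

### B.3 Concluding the argument

*Proof of Proposition 3.* Projections do not increase the Frobenius norm, and $\|Y_0\|_F=1$. Therefore
$$
\langle B^2-I,W\rangle\ge\sum_{t<T}\big(\|Y_{t+1}\|_F^2-\|Y_t\|_F^2\big)\ge-1.
$$
Also $B^2-I\preceq-2h(H+\gamma I)+h^2\Lambda^2I=-2hH-h\gamma I$. Together these give $\langle H,W\rangle\le-\frac\gamma2\mathrm{tr}\,W+\frac1{2h}$.

Given $W$, the vector $z$ is $\mathcal N(0,W)$. Lemmas 4 and 5 thus give, for large $n$,
$$
\mathbb E\,z^\top Hz\le-\gamma\rho n/10,\qquad\mathbb Ez_i^4\le81 .
$$
Let $V=\sum_i(1+\deg_\Gamma i)$. Since $\mathrm{dist}(\Gamma,G)\le n$, we have $V\le Cn$ with $C$ independent of $\Delta$. For $\tilde z=\mathrm{clip}_R(z)$, we have $\mathbb E\|z-\tilde z\|_\Gamma^2\le81V/R^2$ and $\mathbb E\|z+\tilde z\|_\Gamma^2\le36V$. By (5), clipping changes the expected quadratic form by at most $108\,dV/R$.

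Choose $R\ge1$ so that this is at most $\gamma\rho n/20$, and set $c_1=\gamma\rho/(80R^2)$. Then $\mathbb E\,y^\top Hy\le-4c_1n$. We always have $y^\top Hy\ge-V\ge-Cn$, so a trial is accepted with probability at least $2c_1/C$.

Each trial uses $O(T^2)$ multiplications by $B$. Each of these costs $O(\Delta n)$, since $B$ is a sparse matrix plus a rank-one matrix. By (4), an accepted vector satisfies $y^\top H(G)y\le-2c_1n+c_1n$. ∎

*Proof of Theorem 2.* Choose $\varepsilon$ so that Lemma 1 gives $\mathrm{dist}(\Gamma,G)\le c_1n/4$. This is possible because $c_1$ does not depend on $\Delta$. Proposition 3 gives the running time, and (9) gives $\mathrm{corr}(yy^\top)\ge c_1/d-o(1)$.

Let $\bar y_a$ be the average of $y$ over $V_a$. Then
$$
\mathrm{corr}(yy^\top)=\sum_a\pi_a\bar y_a^2-\Big(\sum_a\pi_a\bar y_a\Big)^2+o(1).
$$
Hence two of these averages differ by at least $\sqrt{c_1/d}-o(1)$. By Hoeffding's inequality, $|\hat S\cap V_a|/|V_a|=(1+\bar y_a)/2+o(1)$ for all $a$ w.h.p. ∎

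## C Proof of Theorem 3

Here $q=2$ and $\phi_2=\sigma$.

### C.1 Recovering a vector defined by the clean graph

**Lemma 6.** *There are $\alpha_0>0$ and a vector $y^\circ\in[-1,1]^n$, depending only on $G$, with $\langle y^\circ,\mathbf 1\rangle=0$ and $|\langle y^\circ,\sigma\rangle|\ge\alpha_0n$ w.h.p. Moreover, for every $\delta'>0$ there is $\eta>0$ such that, for each fixed $\Delta$, the following holds w.h.p. From any $\Gamma$ with maximum degree at most $\Delta$ and $\mathrm{dist}(\Gamma,G)\le\eta n$, one can compute in $O(n\log^2n)$ expected operations a vector $y\in[-1,1]^n$ with $\min_\pm\|y\pm y^\circ\|\le\delta'\sqrt n$.*

*Proof.* Let $\Pi_\Gamma$ zero the coordinates whose $\Gamma$-degree exceeds a constant $\Delta_0$, and let $H_0(\Gamma)=\Pi_\Gamma H(\Gamma)\Pi_\Gamma$. By (5), we can fix $\Delta_0$ so that the quadratic forms of $H_0(G)$ and $H(G)$ differ by at most $c_1n/2$ on $[-1,1]^n$. Put $B_\Gamma=I-h_0H_0(\Gamma)$, where the constant $h_0$ makes the absolute row sums of $h_0H_0(\Gamma)$ at most $1/2$ for all $\Gamma$.

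Call $z\in[-1,1]^n$ *good* if $z^\top H(G)z\le-c_1n$. Good vectors exist by Proposition 2(b). By Proposition 2(a),
$$
H_0(G)\succeq-\tfrac dn(\Pi_G\sigma)(\Pi_G\sigma)^\top-o(1)I.
$$
So $H_0(G)$ has one eigenvalue $-\lambda\in[-d-1,-c_1/2]$, and all others are at least $-o(1)$. Let $u$ be the corresponding unit eigenvector. Evaluating the last display at $u$ gives $|\langle u,\sigma\rangle|\ge c_2\sqrt n$ for a constant $c_2>0$.

For good $z$, we have $-c_1n/2\ge z^\top H_0(G)z\ge-\lambda\langle z,u\rangle^2-o(n)$, so $|\langle z,u\rangle|\ge c\sqrt n$. On $u^\perp$, the eigenvalues of $B_G$ lie in $[1/2,1+o(1)]$. Hence, for each fixed $m$,
$$
\|B_G^mz\|\ge c\sqrt n,\qquad\min_\pm\Big\|\frac{B_G^mz}{\|B_G^mz\|}\pm u\Big\|\le C\,(1+h_0c_1/2)^{-m}. \tag{10}
$$

We now define $y^\circ$. Since $\|B_G^mz\|_\infty\le(3/2)^m$, applying (10) with one fixed large $m$ shows that $\sqrt n\,u$ lies within distance $c_2\sqrt n/2$ of a cube $[-M,M]^n$, for a constant $M$. Thus $|\langle\mathrm{clip}_M(\sqrt nu),\sigma\rangle|\ge c_2n/2$. Let $\mathcal C(u)$ be $\mathrm{clip}_M(\sqrt nu)$ with its mean subtracted, divided by $2M$. Then $y^\circ=\mathcal C(u)$ has the stated properties, because $\langle\mathbf 1,\sigma\rangle=o(n)$.

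The algorithm computes a good $z$ by Proposition 3 and returns $y=\mathcal C(B_\Gamma^mz/\|B_\Gamma^mz\|)$. The sparse parts of $B_\Gamma$ and $B_G$ differ in at most $C\eta n$ rows. Their rank-one parts differ by at most $C\sqrt\eta$ in operator norm. So $\|(B_\Gamma-B_G)w\|\le C\sqrt{\eta n}\,\|w\|_\infty$ for all $w$, and telescoping gives
$$
\|B_\Gamma^mz-B_G^mz\|\le C_m\sqrt{\eta n}.
$$
The map $\mathcal C$ is odd and $C\sqrt n$-Lipschitz. By (10), it suffices to take $m$ large and then $\eta$ small. None of these constants depends on $\Delta$. ∎

### C.2 The algorithm

Fix $\beta>0$ with $(1-\beta)\mu^2>d$. Prune $G'$ to $\Gamma$. Mark each pair of vertices independently with probability $\beta$; only the marks of edges of $\Gamma$ need to be drawn. Let $\Gamma_1,G_1$ be the unmarked parts of $\Gamma,G$, and let $\Gamma_2,G_2$ be the marked parts.

The graph $G_1$ is a block model above the KS threshold, and $\mathrm{dist}(\Gamma_1,G_1)\le\mathrm{dist}(\Gamma,G)$. Apply Lemma 6 to this model to obtain $y$ from $\Gamma_1$. Let $\hat\alpha^2$ be the projection onto $[\alpha_0^2,1]$ of
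$$
\frac{2}{\beta\mu n}\sum_{ij\in\Gamma_2}y_iy_j, \tag{11}
$$
with $\hat\alpha>0$. Using independent uniform variables $U_{ji}\in[-1,1]$, define
$$
\xi_{j\to i}=\mathrm{sign}\big(y_j\mathbb 1\{ij\text{ marked}\}-U_{ji}\big).
$$
Run belief propagation on $\Gamma$ to depth $\ell$:
$$
m^0_{j\to i}=\beta\hat\alpha\,\xi_{j\to i},\qquad m^t_{j\to i}=\tanh\sum_{k\sim j,\,k\ne i}\mathrm{artanh}(\theta m^{t-1}_{k\to j}),\qquad m_i=\tanh\sum_{j\sim i}\mathrm{artanh}(\theta m^{\ell-1}_{j\to i}).
$$
Output independent signs $\hat\sigma_i$ with means $\omega(m_i)$, where $\omega(m)=\mathrm{clip}_1(m/\delta)$. The steps after Lemma 6 take $O(n)$ operations.

To choose $\ell$, we use the theorem of Yu and Polyanskiy (2024) that noise at the leaves does not affect the limiting reconstruction accuracy:
$$
\lim_{\ell\to\infty}\Phi_\ell(\nu)=2p^\star-1\qquad\text{for every }\nu\in(0,1].
$$
Negative $\theta$ reduces to positive $\theta$ by flipping alternate generations. Fix $\ell$ with $\Phi_\ell(\beta\alpha_0)\ge2p^\star-1-\delta$. Since noise can always be added, $\Phi_\ell$ is nondecreasing in $\nu$.

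### C.3 Concluding the argument

**The clean run.** Let $y^\circ=y^\circ(G_1)$, with its sign chosen so that $\alpha=\langle y^\circ,\sigma\rangle/n\ge\alpha_0$. Let $m_i^\circ$ be the result of running belief propagation with $(G,y^\circ,\alpha)$ in place of $(\Gamma,y,\hat\alpha)$.

Condition on $(\sigma,G_1)$, which fixes $y^\circ$ and $\alpha$. The non-edges of $G_1$ then enter $G_2$ independently, with probabilities $(1+O(1/n))\,\beta(d+\mu\sigma_i\sigma_j)/n$. Since $y^\circ$ is centered, its average over community $a\in\{\pm1\}$ is $a\alpha+o(1)$.

Explore the depth-$\ell$ ball of a uniform root, one generation at a time. Up to total variation $o(1)$, each vertex reached through a marked edge is a fresh uniform vertex of its community. Together with the local convergence in probability of $(G_1,\sigma)$, this shows that the conditional law of the labelled ball converges to the tree of Section 5, with edges marked independently.

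The value $m^\circ_{\rm root}$ uses $y^\circ$ only at depth-$\ell$ vertices reached through marked edges, and these vertices are not explored further. Given the labelled tree without its marks, the variables $\xi_{j\to i}$ at depth $\ell$ are therefore asymptotically independent, with means $\beta\alpha\sigma_j$. This is the observation model defining $\Phi_\ell(\beta\alpha)$, and in that model $m^\circ_{\rm root}$ is the posterior mean of the root label.

The same exploration from two uniform roots gives two asymptotically independent copies. By Chebyshev's inequality and the bound $m\,\omega(m)\ge|m|-\delta$, w.h.p.
$$
\frac1n\sum_i\sigma_i\,\omega(m_i^\circ)\ge\Phi_\ell(\beta\alpha)-\delta-o(1)\ge2p^\star-1-2\delta-o(1). \tag{12}
$$
The same bound holds with $(y^\circ,\sigma)$ replaced by $(-y^\circ,-\sigma)$. We may thus assume below that $\|y-y^\circ\|\le\delta'\sqrt n$.

**The actual run.** By Cauchy–Schwarz,
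$$
\sum_i(\deg_Gi)\,|y_i-y_i^\circ|\le C\delta'n. \tag{13}
$$
Evaluated at $(G_2,y^\circ)$, the statistic (11) has conditional mean $\alpha^2+o(1)$ and variance $O(1/n)$. With (13), this gives $|\hat\alpha-\alpha|\le C(\delta'+\eta)+o(1)$ w.h.p.

Use the same variables $U_{ji}$ in both runs. They are independent of $y$ and $y^\circ$, so by (13) w.h.p. at most $C\delta'n$ of the signs $\xi_{j\to i}$ differ on edges of $G$. Call a vertex *affected* if it is an endpoint of such an edge, or of an edge on which $\Gamma$ and $G$ differ. There are at most $C(\delta'+\eta)n$ affected vertices. By (6), the sizes of radius-$\ell$ balls in $G$ have bounded mean square. Hence at most $C_\ell\sqrt{\delta'+\eta}\,n$ vertices lie within distance $\ell$ of an affected one.

For any other vertex $i$, the two computations differ only through $\hat\alpha$ and $\alpha$. Each update is $(1-\theta^2)^{-1}$-Lipschitz in each incoming message. So $|m_i-m_i^\circ|$ is at most $C_\ell|\hat\alpha-\alpha|$ times the number of length-$\ell$ walks from $i$. Using (6) once more,
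$$
\frac1n\sum_i|\omega(m_i)-\omega(m_i^\circ)|\le C_{\ell,\delta}\sqrt{\delta'+\eta}+o(1).
$$

Choose $\delta'$, and then $\eta$ no larger than Lemma 6 allows, so that the right side is at most $\delta$. Choose $\varepsilon$ so that Lemma 1 gives $\mathrm{dist}(\Gamma,G)\le\eta n$. By (12) and Hoeffding's inequality, w.h.p.
$$
|\langle\hat\sigma,\sigma\rangle|/n\ge2p^\star-1-3\delta-o(1).
$$
The accuracy is therefore at least $p^\star-2\delta$. Replacing $\delta$ by $\delta/2$ completes the proof. ∎
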